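# Optimal sliced partitions for locality-sensitive hashing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cut $\mathbb{R}^d$ along hyperplanes, and hash each point to the corners of its cell. Neylon used two such *sliced partitions*, both made of simplices, to solve the $c$-near neighbor problem without error. One gives $c=2d$ in every $\ell_p$, and the other gives $c\le d+1$ in $\ell_2$. He conjectured that the second has the best cell among all sliced partitions into isometric simplices. We prove this in every dimension, assuming only that the simplices have equal volume. The proof rests on a classification: for $d\ge3$, a hyperplane arrangement that cuts $\mathbb{R}^d$ into simplices of equal volume is an affine image of an affine Weyl arrangement.

We then drop the assumption on volumes. Every sliced partition into simplices has a corner shared by at least $(d+1)!$ cells, and as a result has $c>(d+1)/(2e)$ in every norm. If the cells are simple polytopes with at most $k$ corners, then $c\ge d/(2e\log_2k)$ in every norm. All of these bounds concern partitions made by slicing.

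## 1 Introduction.

A locality-sensitive hash [13] gives nearby points a common key more often than distant points. Most constructions are randomized [1], although false negatives can be removed [16, 18]. Neylon [15] proposed a hash that makes no errors of either kind: divide space into polytopes, and use the corners of a point's cell as its keys. The number of corners governs the cost, and the shape of the cells governs the accuracy.

DEFINITION 1.1. *A* sliced partition *$\mathcal P$ of $\mathbb R^d$, $d\ge2$, is the family of closed cells cut out by a locally finite set of hyperplanes, provided that all cells are bounded. Assign each point to a cell containing it, and write $x\sim y$ when the cells of $x$ and $y$ share a corner. Given a norm, let*
$$D_0=\sup\{\|x-y\|:x\sim y\},\qquad D_1=\inf\{\|x-y\|:x\not\sim y\}.$$
*The* approximation factor *is $c(\mathcal P)=D_0/D_1$, possibly infinite.*

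In [15] the hyperplanes must also have finitely many directions. We will not need this.

Two sliced partitions are analyzed in [15]. The first, $\mathcal O$, is Freudenthal's triangulation [10], and has $c=2d$ in every $\ell_p$. The second, $\mathcal V$, is the Coxeter triangulation of type $\tilde A_d$. In $\ell_2$ it has $c=2r_d$, where
$$r_d=\begin{cases}(d+1)/2 & d\text{ odd},\\[2pt] \dfrac d2\sqrt{\dfrac{d+2}{d+1}} & d\text{ even}.\end{cases}$$

Two points *cross* a simplex if they lie in disjoint faces of it. The least distance between crossing points is the *width* of the simplex, and $r_d$ is the ratio of diameter to width for the cell of $\mathcal V$. Conjecture 4.1 of [15] asserts that no sliced partition into isometric simplices has a smaller ratio.

For a single simplex the ratio can be much smaller, since it has order $\sqrt d$ for the regular simplex. A proof of the conjecture must therefore use the way the cells fit together.

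**1.1 Slices and reflections** The standard sliced partitions into isometric simplices come from an irreducible root system $\Phi$. Its *affine Weyl arrangement* consists of the hyperplanes $\alpha(x)=n$ with $\alpha\in\Phi$ and $n\in\mathbb Z$. Choudhary, Kachanovich and Wintraecken [3] compared these triangulations under several measures of quality. There are also examples, $\mathcal O$ among them, in which neighboring cells are not mirror images. So a comparison of reflection groups does not settle the conjecture.

For finite arrangements through the origin, Klivans and Swartz [14] asked whether isometric regions force a reflection arrangement. Ehrenborg, Klivans and Reading [8] proved this in $\mathbb R^3$, and gave affine arrangements in the plane for which it fails. See [19] for recent work on that question. Our setting is the affine one, where the classification can hold only up to an affine map.

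Several of our tools are borrowed:

- The diagram of a region is the Coxeter graph used by Cuntz and Mücksch [6]. Affine simplicial arrangements are studied in [7].
- The recurrence around a ridge is that of a frieze pattern [4].
- Our use of row sums follows the description of affine Dynkin diagrams by additive functions [12].
- The correspondence between simplices and electrical networks is Fiedler's [9].
- Counting cells by their lowest corners goes back to Greene and Zaslavsky [11].

**1.2 Our contributions** The first result determines all sliced partitions into simplices of equal volume when $d\ge3$.

THEOREM 1.2. *Let $d\ge3$. The cells of a sliced partition of $\mathbb R^d$ are simplices of equal volume if and only if it is the image of an irreducible affine Weyl arrangement under an invertible affine map.*

From this we obtain Neylon's conjecture, with uniqueness.

THEOREM 1.3. *Let $\mathcal P$ be a sliced partition of $\mathbb R^d$ into simplices of equal volume.*

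*(a) In $\ell_2$, the supremum of the cell diameters is at least $r_d$ times the infimum of the cell widths. Equality holds exactly when $\mathcal P$ is similar to $\mathcal V$.*

*(b) If $d\ge3$, then $c(\mathcal P)\ge2r_d$ in $\ell_2$, with the same case of equality.*

*(c) If $d\ge3$, then $c(\mathcal P)\ge2\lceil d/2\rceil$ in every norm.*

Isometric simplices have equal volume, so (a) contains the conjecture. The next theorem shows that irregular cells can gain at most a constant factor. It also gives a trade-off between the number of keys and the accuracy. A polytope is *simple* if each corner lies on exactly $d$ facets.

THEOREM 1.4. *Let $\mathcal P$ be a sliced partition of $\mathbb R^d$, with any norm.*

*(a) If all cells are simplices, then some corner belongs to at least $(d+1)!$ cells, and $c(\mathcal P)>(d+1)/(2e)$.*

*(b) If all cells are simple polytopes with at most $k$ corners, then $c(\mathcal P)\ge d/(2e\log_2k)$.*

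Table 1 compares these bounds with constructions. For the last row, split the coordinates into $m$ equal blocks and use $\mathcal O$ in each. This gives $k=(d/m+1)^m$ corners, and $D_0=2$, $D_1=m/d$ in $\ell_\infty$.

| cells | lower bound on $c$ | achieved |
|---|---|---|
| simplices of equal volume, $d\ge3$ | $2r_d$ in $\ell_2$ | $2r_d$ by $\mathcal V$ |
| simplices of equal volume, $d\ge3$ | $2\lceil d/2\rceil$ in any norm | $2d$ in $\ell_p$ by $\mathcal O$ |
| arbitrary simplices | $(d+1)/(2e)$ in any norm | $2d$ in $\ell_p$ by $\mathcal O$ |
| simple, at most $k$ corners | $d/(2e\log_2k)$ in any norm | $2d/m$ in $\ell_\infty$ |

Table 1: Approximation factors of sliced partitions.

We do not determine the best constant when the volumes differ, and we prove no bound for triangulations that are not made by slicing.

## 2 The partitions

We first relate the accuracy of the hash to the geometry of the cells, and then describe what happens when a wall is crossed. These two subsections make no assumption on volumes. The remaining two treat simplices of equal volume.

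**2.1 Accuracy** For a polytope $\sigma$, let $w(\sigma)$ be the least norm of a boundary point of $\sigma-\sigma$. For a simplex we write $\lambda_i$ for the barycentric coordinates, and also for their linear parts. We put $\lambda_I=\sum_{i\in I}\lambda_i$ and denote the dual norm by $\|\cdot\|_*$.

LEMMA 2.1. *Every cell $\sigma$ of a sliced partition has $D_1\le w(\sigma)$. If $\sigma$ is a simplex, then $w(\sigma)$ is its width, and*
$$\sigma-\sigma=\Big\{z:\sum_i|\lambda_i(z)|\le2\Big\},\qquad \frac1{w(\sigma)}=\max_I\|\lambda_I\|_*.\tag{2.1}$$

*Proof.* Let $x-y$ be a boundary point of $\sigma-\sigma$, with $x,y\in\sigma$. Some nonzero linear function $\varphi$ is maximized on $\sigma$ at $x$ and minimized at $y$.

Let $\sigma_x$ be the cell at $x$ that lies opposite to $\sigma$ across every hyperplane through $x$. If $u\in\sigma_x$, then $x-\epsilon(u-x)\in\sigma$ for small $\epsilon>0$, so $\varphi(u)\ge\varphi(x)$. In the same way $\varphi\le\varphi(y)$ on a cell $\sigma_y$ at $y$. These two cells are disjoint, so their interior points near $x$ and $y$ do not collide. Hence $D_1\le\|x-y\|$.

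Now let $\sigma$ be a simplex. For $x,y\in\sigma$ we have $\sum_i|\lambda_i(x-y)|\le2$, with equality exactly when $x$ and $y$ cross. Conversely, $\sum_i\lambda_i(z)=0$ for every vector $z$. If $\sum_i|\lambda_i(z)|=2$, then the positive and negative parts of $(\lambda_i(z))_i$ are the coordinates of two crossing points with difference $z$. Finally, $\frac12\sum_i|\lambda_i(z)|=\max_I\lambda_I(z)$. □

LEMMA 2.2. *If a corner of a sliced partition belongs to $N$ cells, then $c\ge\frac12N^{1/d}$ in every norm.*

*Proof.* Let $S$ be the union of these cells, $\sigma$ one of least volume among them, and $B$ the unit ball. We have $S-S\subset D_0B$, so the Brunn–Minkowski inequality gives
$$\mathrm{vol}(D_0B)\ge2^d\,\mathrm{vol}(S)\ge2^dN\,\mathrm{vol}(\sigma).$$
By Lemma 2.1, $D_1B\subset\sigma-\sigma$. The Rogers–Shephard inequality [17] states that $\mathrm{vol}(\sigma-\sigma)\le\binom{2d}d\mathrm{vol}(\sigma)$, which is at most $4^d\,\mathrm{vol}(\sigma)$. Thus $c^d\ge N/2^d$. □

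**2.2 Crossing a wall** We treat two settings together.

- A *central simplicial arrangement* is a finite set of linear hyperplanes whose regions are all simplicial cones. We fix a generator on each extreme ray.
- A sliced partition into simplices is placed at height $1$ in $\mathbb R^{d+1}$. Its regions are the cones over its cells, and its generators are the corners.

Let $\sigma$ be a region with labeled generators $v_i$ and dual basis $\lambda_i$. Write $\sigma^i$ for its neighbor across the wall $\lambda_i=0$. This neighbor has one new generator $v_i^*$, which inherits the label $i$. In this way labels are carried along any sequence of crossings. We can write
$$v_i^*=-a_iv_i+\sum_{j\ne i}b_{ij}v_j,\qquad a_i>0,\tag{2.2}$$
and we call this relation *row $i$* of $\sigma$. The dual basis of $\sigma^i$ is
$$\lambda_i'=-\lambda_i/a_i,\qquad\lambda_j'=\lambda_j+(b_{ij}/a_i)\lambda_i\quad(j\ne i).\tag{2.3}$$
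The *ridge $ij$* is the face spanned by the generators other than $v_i$ and $v_j$. Let $m_{ij}$ be the number of hyperplanes containing it.

LEMMA 2.3. *We have $b_{ij}\ge0$, with equality exactly when $m_{ij}=2$. In that case row $j$ of $\sigma^i$ is the same as row $j$ of $\sigma$.*

*Proof.* The hyperplane $\lambda_j=0$ does not separate $\sigma$ from $\sigma^i$, so $b_{ij}=\lambda_j(v_i^*)\ge0$.

Project along the ridge to a plane. The image of $v_i^*$ is opposite to that of $v_i$ exactly when $b_{ij}=0$. It is also opposite exactly when $\sigma$ and $\sigma^i$ fill a half turn, that is, when $m_{ij}=2$.

In that case also $b_{ji}=0$, and the fourth region around the ridge has generators $v_i^*$ and $v_j^*$. So crossing wall $j$ of $\sigma^i$ produces $v_j^*$ again. The relation for $v_j^*$ does not involve $v_i$, and is therefore unchanged. □

The *diagram* of $\sigma$ is the graph on the labels in which $i$ and $j$ are adjacent when $m_{ij}\ge3$.

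LEMMA 2.4. *Suppose the labels split into nonempty sets $I,J$ with no edge between them in the diagram of $\sigma$. Let $U_I,U_J$ be the spans of the corresponding generators. Then every generator in the arrangement lies in $U_I$ or $U_J$, and every hyperplane contains $U_I$ or $U_J$. In a sliced partition into simplices, every diagram is connected.*

*Proof.* Cross a wall $i\in I$. The new generator lies in $U_I$. By Lemma 2.3 the rows in $J$ do not change, so the new diagram again has no edge between $I$ and $J$. The case $i\in J$ is symmetric. Every region is reached by a sequence of crossings and every hyperplane is a wall of some region, so the first claim follows.

In a sliced partition, $\lambda_I$ would then be $0$ or $1$ at every corner. It would be a bounded nonconstant affine function on $\mathbb R^d$, which is impossible. □

**2.3 Simplices of equal volume** In a sliced partition, $a_i$ is the ratio of the volumes of $\sigma^i$ and $\sigma$. When all volumes are equal, (2.2) and a comparison of heights give
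$$v_i+v_i^*=\sum_{j\ne i}b_{ij}v_j,\qquad\sum_{j\ne i}b_{ij}=2.\tag{2.4}$$
In particular, row $i$ has the same coefficients in $\sigma$ and $\sigma^i$. The next lemma follows the coefficients around a ridge. Its proof is in the appendix.

LEMMA 2.5. *Suppose all cells are simplices of equal volume, and $m=m_{ij}\ge3$. Visit the $2m$ cells around the ridge $ij$ by crossing walls $i$ and $j$ alternately, and put $p=b_{ij}b_{ji}$ in each.*

*(a) $p=1$ if $m=3$, $p=2$ if $m=4$, and $p>1$ if $m\ge5$.*

*(b) If $m\le4$, then $b_{ij}$ and $b_{ji}$ are constant around the ridge.*

*(c) $\min p\le4\cos^2(\pi/m)\le\max p$. If $m$ is odd and $b_{ij}$ is constant around the ridge, then $p=4\cos^2(\pi/m)$ in every cell.*

*(d) If $m=3$, and a third label $l$ has $b_{il}=0$ in all six cells, then $b_{jl}$ is constant around the ridge.*

By (a) and (2.4), every nonzero $b_{ij}$ is at least $1/2$. We use this repeatedly. For the rest of this subsection, $d\ge3$ and all volumes are equal.

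LEMMA 2.6. *Each diagram is either a tree, or a cycle through all labels with $b_{ij}=1$ on its edges. Crossing a wall does not change the diagram.*

*Proof.* Suppose the diagram contains a cycle $Z$. Each edge of $Z$ has $b_{ij}+b_{ji}\ge2\sqrt{b_{ij}b_{ji}}\ge2$. The rows indexed by $Z$ sum to exactly $2|Z|$. So equality holds on every edge, and these rows have no other nonzero entries. Since the diagram is connected, it equals $Z$. In particular, no diagram contains a triangle.

Now cross wall $i$. The edges at $i$ do not change, because row $i$ does not. Consider two other labels $j,l$. If one of them is not adjacent to $i$, then its row is unchanged by Lemma 2.3. If both are adjacent to $i$, then they are not adjacent to each other in either cell. □

LEMMA 2.7. *Every ridge lies on at most four hyperplanes.*

*Proof.* Otherwise Lemma 2.5(c) gives a cell and an edge $ij$ with
$$b_{ij}b_{ji}\ge\gamma:=4\cos^2(\pi/5)=(3+\sqrt5)/2>2.6.$$
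The diagram is then a tree. If neither $i$ nor $j$ were a leaf, both factors would be at most $3/2$. So we may assume that $i$ is a leaf. Then $b_{ij}=2$ and $b_{ji}>1.3$.

The rest of row $j$ sums to less than $0.7$. Thus $j$ has just one other neighbor $l$, and $b_{lj}>1/0.7>1.42$. The rest of row $l$ sums to less than $0.58$. Thus $l$ has just one other neighbor $n$, and $b_{nl}>1.72$. This forces $n$ to be a leaf. So $d=3$, and by Lemma 2.6 the diagram of every cell is the path $i,j,l,n$.

In every cell, $b_{jl}$ and $b_{lj}$ are now at most $3/2$. Their product is at most $9/4<\gamma$, so by Lemma 2.5(a,c) it is $1$ or $2$. In particular both are at least $2/3$.

The products on the two end edges are $2(2-b_{jl})$ and $2(2-b_{lj})$. In every cell these are at most $8/3$, which is less than $4\cos^2(\pi/6)$. So the end ridges lie on at most five hyperplanes. A leaf has the constant coefficient $2$, so Lemma 2.5(a,c) shows that each end product is $1$, $2$ or $\gamma$.

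In the cell we started with, this gives $b_{jl}=2-\gamma/2=(5-\sqrt5)/4$, while $b_{lj}$ is $3/2$, $1$ or $(5-\sqrt5)/4$. None of the three products is $1$ or $2$, a contradiction. □

LEMMA 2.8. *Crossing a wall does not change the matrix $(b_{ij})$.*

*Proof.* Cross wall $i$. Only the rows of neighbors $j$ of $i$ could change. For such a row, $b_{ji}$ is unchanged by Lemmas 2.7 and 2.5(b).

If $m_{ij}=3$, let $l$ be another neighbor of $j$. By Lemma 2.6 it is not adjacent to $i$ in any cell around the ridge, so $b_{jl}$ is unchanged by Lemma 2.5(d).

If $m_{ij}=4$, then $b_{ji}=2/b_{ij}\ge1$. So $j$ has at most two other neighbors. If it has one, that entry is $2-b_{ji}$. If it has two, both entries are $1/2$. Either way the row is unchanged. □

*Proof of Theorem 1.2.* Affine maps preserve ratios of volumes, which gives one direction.

For the other, fix a cell $\sigma$. By Lemma 2.6 there are numbers $\pi_i>0$ with $\pi_ib_{ij}=\pi_jb_{ji}$ for all $i,j$. On a tree we choose them edge by edge, and on the cycle we take them equal. Put $\kappa_{ij}=\pi_ib_{ij}/2$, and define a quadratic form on linear functions by
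$$\Big|\sum_ix_i\lambda_i\Big|_0^2=\sum_{\text{edges }ij}\kappa_{ij}(x_i-x_j)^2.\tag{2.5}$$
The only relation among the linear parts is $\sum_i\lambda_i=0$, and the diagram is connected. So the form is well defined and positive definite. Give $\mathbb R^d$ the dual Euclidean norm, also written $|\cdot|_0$. By (2.4),
$$\langle\lambda_i,\lambda_i\rangle_0=\pi_i,\qquad\langle\lambda_i,\lambda_j\rangle_0=-\pi_ib_{ij}/2\quad(j\ne i).$$

Let $s_i$ be the affine map that fixes wall $i$ pointwise and takes $v_i$ to $v_i^*$. Then $\lambda_i\circ s_i=-\lambda_i$ and $\lambda_j\circ s_i=\lambda_j+b_{ij}\lambda_i$. Comparing with the inner products above shows that $s_i$ is the orthogonal reflection in wall $i$.

Suppose an affine map $g$ takes $\sigma$ to a labeled cell $\tau$ with the same matrix $(b_{ij})$. By (2.4), $gs_i$ takes $\sigma$ to $\tau^i$, and by Lemma 2.8 this cell again has the same matrix. By induction, the cells of $\mathcal P$ are exactly the images of $\sigma$ under the group generated by the $s_i$.

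The $2m_{ij}$ cells around the ridge $ij$ are images of $\sigma$ under isometries that fix this ridge. So the dihedral angle there is $\pi/m_{ij}$. We now use Coxeter's classification [5], in the form given in [2, Chapters V–VI]. It says that a Euclidean simplex whose dihedral angles are submultiples of $\pi$ is, after scaling, an alcove of an irreducible affine Weyl arrangement, and that its images under the reflections in its walls and their products are the cells of that arrangement. □

**2.4 The optimality of $\mathcal V$** We now prove Theorem 1.3(a,b). Part (c) is a check of the root systems, and appears in the appendix.

When $d=2$, the width of a triangle is its smallest altitude. This is at most $\sqrt3/2=1/r_2$ times its longest side, with equality only for an equilateral triangle. A sliced partition into equilateral triangles is similar to $\mathcal V$, so (a) holds.

Let $d\ge3$. By Theorem 1.2, $\mathcal P$ is an affine Weyl arrangement for the norm $|\cdot|_0$. Choose an alcove $\sigma$ whose corner $v_0$ is the origin of the root system. The diagram of $\sigma$ is the extended Dynkin diagram, with $0$ as the extending node. The Weyl group $W$ acts irreducibly and permutes the cells at $v_0$. The map $x\mapsto-x$ also permutes them.

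Choose an edge $z=v_t-v_0$ and a function $f=\lambda_I$. Measure lengths in the given $\ell_2$ norm, and put
$$X=\max_{g\in W}\|gz\|,\qquad Y=\max_{g\in W}\|f\circ g^{-1}\|_*.$$
Some cell has diameter at least $X$. By Lemma 2.1 some cell has width at most $1/Y$, and so $D_1\le1/Y$. The union of the cells at $v_0$ is centrally symmetric, so $D_0\ge2X$. It therefore suffices to show that $XY\ge r_d$, with strict inequality unless $\mathcal P$ is similar to $\mathcal V$.

Write $\|x\|^2=\langle x,Qx\rangle_0$ with $Q$ positive definite. By irreducibility, the average of $(gz)(gz)^{T}$ over $W$ is $|z|_0^2/d$ times the identity, and likewise for $f$. Hence
$$X^2Y^2\ge\frac{\operatorname{tr}Q\cdot\operatorname{tr}Q^{-1}}{d^2}\,|z|_0^2|f|_0^2\ge|z|_0^2|f|_0^2,\tag{2.6}$$
and the last inequality is strict unless $Q$ is scalar.

View the diagram as a network with conductances $\kappa_{ij}$. By (2.5), $|f|_0^2$ is the total conductance of the edges leaving $I$. Dually,
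$$|z|_0^2=\max_x\frac{(x_t-x_0)^2}{\sum_{\text{edges}}\kappa_{ij}(x_i-x_j)^2},$$
which is the effective resistance between $0$ and $t$.

**The cycle.** Here the type is $\tilde A_d$, and we may take all conductances to be $1$. Let $n=d+1$, $t=\lfloor n/2\rfloor$ and $I=\{1,3,\dots,2t-1\}$. Then
$$|z|_0^2|f|_0^2=\frac{t(n-t)}n\cdot2t=r_d^2.$$
By (2.6), $XY>r_d$ unless $Q$ is scalar. If $Q$ is scalar, then $\mathcal P$ is similar to $\mathcal V$, for which equality holds in both (a) and (b) [15, §2.3].

**The trees.** Let $I$ be one side of the bipartition, so that every edge leaves $I$. Let $t$ be a node farthest from $0$, at distance $\ell$. By Cauchy–Schwarz,
$$|z|_0^2|f|_0^2=\Big(\sum_{\text{path}}1/\kappa_{ij}\Big)\Big(\sum_{\text{all edges}}\kappa_{ij}\Big)\ge\ell^2,$$
with strict inequality if the tree is not a path.

| type | $\tilde B_d$ | $\tilde C_d$ | $\tilde D_d$ | $\tilde E_6$ | $\tilde E_7$ | $\tilde E_8$ | $\tilde F_4$ |
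|---|---|---|---|---|---|---|---|
| $\ell$ | $d-1$ | $d$ | $d-2$ | 4 | 6 | 7 | 4 |

Table 2: The greatest distance from the extending node.

Except for $\tilde D_4$, Table 2 gives $\ell\ge(d+1)/2\ge r_d$. For the two paths, $\tilde C_d$ and $\tilde F_4$, the first inequality is strict. For $\tilde D_4$ the four conductances are equal, and the product is $8>24/5=r_4^2$. So $XY>r_d$ for every tree. □

## 3 Time versus accuracy

We now allow cells of different volumes. By Lemma 2.2, it is enough to find a corner that belongs to many cells.

**3.1 Counting regions** The main step shows that a connected diagram forces many hyperplanes.

LEMMA 3.1. *Let $\sigma$ be a region of a central simplicial arrangement. If the label $h$ lies in a component of its diagram with $s$ nodes, then at least $s$ hyperplanes do not contain $v_h$.*

*Proof.* Take a generic point $x\in\sigma$ and follow the half-line $x-tv_h$, $t\ge0$, carrying labels along. It crosses each hyperplane that misses $v_h$ exactly once, one at a time, and it crosses no others. The last region contains $-v_h$. Since $\mathbb Rv_h$ is an intersection of hyperplanes, $-v_h$ spans an extreme ray of that region.

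Let $J$ be the set of labels whose walls are never crossed. For $j\in J$, the generator $v_j$ belongs to every region along the way. No region contains both $v_h$ and $-v_h$, so $h\notin J$.

Fix $j\in J$ and track the number $\lambda_j(v_h)$, where $\lambda_j$ belongs to the dual basis of the current region. This number is $0$ in the first region and in the last. By (2.3), crossing wall $i$ adds $(b_{ij}/a_i)\lambda_i(v_h)$ to it. Here $\lambda_i(v_h)>0$, because the half-line leaves through wall $i$. Every increment is thus nonnegative, so $b_{ij}=0$ at every crossing.

By Lemma 2.3, row $j$ never changes. It follows that, already in $\sigma$, the label $j$ is adjacent to no label outside $J$. So $J$ is a union of components, and it misses the component of $h$. All $s$ labels in that component are crossed. □

PROPERTY 3.2. *Suppose a central simplicial arrangement has a region whose diagram has components of sizes $n_1,\dots,n_m$.*

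*(a) The arrangement has at least $\prod_j(n_j+1)!$ regions.*

*(b) Any linear function is positive on all extreme rays of at most a $2^{-m}$ fraction of the regions.*

*Proof.* (a) Number the labels $1,\dots,n$, one component after another, so that each label except the first in its component is adjacent to an earlier one. Let $\mathcal A_h$ consist of the hyperplanes that contain $v_{h+1},\dots,v_n$.

Modulo these vectors, $\mathcal A_h$ is a central simplicial arrangement. Indeed, its regions are the images of the original regions that contain the face spanned by $v_{h+1},\dots,v_n$. The relations (2.2) pass to the quotient, so the diagram there is the one induced on $\{1,\dots,h\}$.

Suppose $h$ is the $s$-th label of its component. By Lemma 3.1, at least $s$ hyperplanes of $\mathcal A_h$ miss $v_h$. Each region of $\mathcal A_{h-1}$ contains a generic line parallel to $v_h$, which meets these hyperplanes at distinct points. So each such region splits into at least $s+1$ regions of $\mathcal A_h$. Multiply over $h$.

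(b) The spans of the $m$ components form a direct sum. By Lemma 2.4, each extreme ray lies in one summand, and each hyperplane contains all the summands but one. Changing the signs of the summands therefore permutes the regions, in orbits of size $2^m$. In each orbit, at most one choice of signs makes the given function positive on all extreme rays. □

**3.2 The lower bounds**

*Proof of Theorem 1.4(a).* The diagram of a cell is connected by Lemma 2.4. Choose a label, say $0$, that is a leaf of a spanning tree. The hyperplanes through $v_0$ form a central simplicial arrangement in $\mathbb R^d$, and the diagram induced on the other $d$ labels is connected. By Property 3.2(a), at least $(d+1)!$ cells meet at $v_0$. Now apply Lemma 2.2 and the inequality $(d+1)!>((d+1)/e)^d$. □

*Proof of Theorem 1.4(b).* We may assume that $c$ is finite. Then every cell has diameter at most $D_0$. As in Lemma 2.2, every cell also has volume at least $4^{-d}\,\mathrm{vol}(D_1B)>0$. So the number $N(R)$ of cells inside the ball $RB$ is $O(R^d)$. In particular,
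$$\liminf_{R\to\infty}N(R+D_0)/N(R)=1.\tag{3.1}$$

Since the cells are simple, the hyperplanes through any corner form a central simplicial arrangement. Choose one region at each corner. Let $m$ be the least number of components in the diagram of any chosen region.

Fix a linear function that is not constant on any edge, so that each cell has a unique lowest corner. By Property 3.2(b), a corner is lowest in at most a $2^{-m}$ fraction of the cells that contain it.

Now count the pairs consisting of a corner in $RB$ and a cell containing it. Each cell inside $RB$ has its lowest corner there, so there are at least $2^mN(R)$ pairs. Each cell that occurs lies inside $(R+D_0)B$, so there are at most $kN(R+D_0)$ pairs. By (3.1), $m\le\log_2k$.

Take a corner whose diagram has $m$ components, of sizes $n_1+\dots+n_m=d$. By Property 3.2(a) and the convexity of $x\log x$, the number of cells at this corner is at least
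$$\prod_j(n_j/e)^{n_j}\ge\Big(\frac d{em}\Big)^d.$$
Lemma 2.2 gives $c\ge d/(2em)\ge d/(2e\log_2k)$. □

## 4 Future work

Theorem 1.4(b) needs simple cells, because Lemma 3.1 needs simplicial cones. It would be good to have a similar bound for all sliced partitions with few corners per cell.

The larger question is whether giving up slices helps. Our count of $(d+1)!$ cells depends on walls continuing through their neighbors. We do not know whether $\mathbb R^d$ has a triangulation in which every simplex has a ratio of diameter to width of $o(d)$.

Among sliced partitions, we expect that unequal volumes gain nothing at all.

CONJECTURE 4.1. *Every sliced partition of $\mathbb R^d$ into simplices has $c\ge2r_d$ in $\ell_2$.*

## A Appendix

**Proof of Lemma 2.5.** Let $F$ be the ridge. List the other corners of the surrounding cells in cyclic order as $u_k$, with $k$ taken modulo $2m$. The even ones carry label $i$ and the odd ones label $j$. Let $\sigma_k$ be the cell spanned by $F$, $u_k$ and $u_{k+1}$. By (2.4),
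$$u_{k-1}+u_{k+1}=q_ku_k+\sum_{v_l\in F}\rho_k(l)\,v_l.\tag{A.1}$$
In both $\sigma_{k-1}$ and $\sigma_k$, this is row $i$ when $k$ is odd and row $j$ when $k$ is even. So $q_k>0$, and the value of $p$ in $\sigma_k$ is $p_k=q_kq_{k+1}$.

Let $\bar u_k$ be the image of $u_k$ in the plane obtained by projecting along $F$. Then $\bar u_{k+1}=q_k\bar u_k-\bar u_{k-1}$. So $\det(\bar u_k,\bar u_{k+1})$ does not depend on $k$, and we normalize it to be $1$. The recurrence gives
$$\det(\bar u_{k-1},\bar u_{k+1})=q_k,\qquad\det(\bar u_{k-1},\bar u_{k+2})=p_k-1.$$
The rays lie on $m$ lines, so $\bar u_{k+m}=-t_k\bar u_k$ for some $t_k>0$. Taking determinants gives $t_kt_{k+1}=1$. Hence $t_{k+2}=t_k$, and
$$p_{k+m}=t_{k-1}t_kt_{k+1}t_{k+2}\,p_k=p_k.$$

(a) The determinant $p_k-1$ is zero if $m=3$ and positive if $m>3$. If $m=4$, then $t_{k+4}=t_k$, while $\bar u_{k+8}=\bar u_k$ gives $t_kt_{k+4}=1$. So $t_k=1$ and $\bar u_{k+2}=-\bar u_{k-2}$, which gives $p_k-1=1$.

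(b) By (a), $p_k$ is constant, so $q_{k+2}=q_k$.

(c) Put $z_k=\sqrt{q_k}\,\det(\bar u_0,\bar u_k)$. Then $z_0=z_m=0$, and for $0<k<m$ we have $z_k>0$ and
$$z_k=\frac{z_{k-1}}{\sqrt{p_{k-1}}}+\frac{z_{k+1}}{\sqrt{p_k}}.$$
Therefore
$$\sqrt{\min p}\;z_k\le z_{k-1}+z_{k+1}\le\sqrt{\max p}\;z_k.$$
Multiply by $\sin(k\pi/m)$ and sum over $0<k<m$. The middle expression becomes $2\cos(\pi/m)\sum_kz_k\sin(k\pi/m)$, which proves the first claim.

If $b_{ij}$ is constant, then $p_{k-1}=p_k$ for every even $k$. When $m$ is odd, the periodicity $p_{k+m}=p_k$ extends this to every $k$. So $p$ is constant, and the first claim identifies its value.

(d) Let $y$ be a linear function on the plane, and put $y_k=y(\bar u_k)$. Multiply (A.1) by $y_k$ and sum over all $k$. Since $y_{k-1}+y_{k+1}=q_ky_k$, the terms in the $u_k$ cancel. The corners of $F$ are linearly independent in $\mathbb R^{d+1}$, so $\sum_k\rho_k(l)y_k=0$. As $y$ was arbitrary, $\sum_k\rho_k(l)\bar u_k=0$.

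By assumption the odd terms vanish, so
$$\rho_0(l)\bar u_0+\rho_2(l)\bar u_2+\rho_4(l)\bar u_4=0.$$
Taking the determinant with $\bar u_0$ gives $\rho_2(l)q_1=\rho_4(l)q_5$, and $q_1=q_5$ by (b). So $\rho_2(l)=\rho_4(l)$. The same argument applies to the other pairs. □

**Proof of Theorem 1.3(c).** Use Theorem 1.2, and let $z$ be any edge at the origin $v_0$ of the root system. As in §2.4, $D_0\ge2\|z\|$. If $\lambda_i$ are the barycentric coordinates of any cell, then Lemma 2.1 gives $D_1\le2\|z\|/L$, where $L=\sum_i|\lambda_i(z)|$. So $c\ge L$ in every norm. It remains to find an edge and a cell with $L\ge2\lceil d/2\rceil$. We use the standard coordinates from the tables in [2], and write only the linear parts of the $\lambda_i$.

*Type $\tilde A_d$.* Work in $\mathbb R^{d+1}$ modulo constants. The $\lambda_i$ are the cyclic differences $x_i-x_{i+1}$, and every nonconstant $0/1$ vector is an edge at the origin. An alternating vector gives $L=2\lceil d/2\rceil$.

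*Types $\tilde B_d,\tilde C_d,\tilde D_d$.* In each case $z=\frac12(1,-1,1,\dots)$ is an edge at the origin. The coordinates are as follows.

- For $\tilde C_d$ they are $-2x_1$, $2x_d$, and $2(x_i-x_{i+1})$ for $1\le i<d$. So $L=2d$.
- For $\tilde B_d$ they are $-x_1-x_2$, $x_1-x_2$, $2x_d$, and $2(x_i-x_{i+1})$ for $2\le i<d$. So $L=2d-2$.
- For $\tilde D_d$, where $d\ge4$, they are $-x_1-x_2$, $x_1-x_2$, $x_{d-1}\pm x_d$, and $2(x_i-x_{i+1})$ for $2\le i\le d-2$. So $L=2d-4$.

Each of these values is at least $2\lceil d/2\rceil$.

*Type $\tilde F_4$.* The diagram is the path $0,1,2,3,4$. The edge $z=v_4-v_0$ has coordinates $(-1,0,0,0,1)$. Cross the walls of the two leaves. By (2.3) the coordinates become $(1,-2,0,2,-1)$, so $L=6$.

*Types $\tilde E_6,\tilde E_7,\tilde E_8$.* Each $\lambda_i$ is a positive integer multiple of a root, and the multipliers sum to the Coxeter number $h$. The group $W$ is transitive on the roots. So the average of $L$ over the cells at the origin is $h$ times the average of $|\alpha(z)|$ over the roots.

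For $E_6$ and $E_7$, take $z$ to be a minuscule coweight. Then $|\alpha(z)|=1$ for $32$ of the $72$ roots and for $54$ of the $126$ roots respectively, and $\alpha(z)=0$ otherwise. With $h=12$ and $h=18$, the averages are $16/3$ and $54/7$. The $\lambda_i(z)$ are integers with sum zero, so $L$ is even. Hence some cell has $L\ge6$, respectively $L\ge8$.

For $E_8$, take $z$ to be the unit coordinate vector that is a corner of the standard alcove. Then $|\alpha(z)|$ is $1$ for $28$ of the $240$ roots and $1/2$ for $128$ of them. With $h=30$, the average of $L$ is $23/2>8$. □
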